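\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}

\title{Power-Law Weights for Single Trajectory Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the weights of risk-controlling prediction sets (RCPS) can be fixed in advance so that the risk on a single trajectory stays proportional to the tolerance $\eps$, however slowly the system mixes. For data driven by a reversible Markov chain, they can. Give the sample at lag $k$ weight proportional to $k^{-a}$. For long trajectories, the worst-case risk over all such systems and all blackbox models is $\eps^{1/(2-2a)+o(1)}$ for $0\le a\le 1/2$, of order $\eps$ for $1/2<a<1$, and exactly $\min(2\eps,1)$ for $a=1$. In contrast, uniform weights lose a square root, and so does exponential smoothing at every rate, up to a logarithm. First, we apply blocking recursively to bound the weighted rank of a state along a one-sided trajectory. Next, we show that decoupling remains accurate at a threshold that depends on the end of the trajectory, which transfers the bound to RCPS. The guarantees extend to marginally stable symmetric linear systems.
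\end{abstract}

\section{Introduction}

A controller that relies on a learned model needs to know how large the model's next error can be. Risk-controlling prediction sets (RCPS) \cite{bates} address this by enlarging a set around the model's prediction until its empirical loss falls below a tolerance $\eps$. When the data is a single trajectory, past losses may say little about the next one, because the system may have only just entered a region where the model is poor.

Lee and Matni \cite{leematni} study this problem in two ways. Their blocking analysis requires mixing, which excludes marginally stable systems. Their decoupling analysis allows a weighted empirical loss, and leaves a discrepancy term that depends on the weights and on the unknown system. They suggest estimating this term or using exponential smoothing, and call for more principled weights. We ask whether the system needs to be consulted at all: \emph{is there one sequence of weights under which the risk is $O(\eps)$ for every blackbox model, however slowly the system mixes?}

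Some assumption is needed. If the system moves deterministically around a very long cycle along which the error increases, the next error almost always exceeds all past errors, and no weights help. We assume reversibility, which rules out such circulation but puts no limit on the mixing time. Even then the usual weights fail. An error that wanders like a random walk is in the top $\eps$-fraction of its past with probability of order $\sqrt{\eps}$.

In this work, we show that suitable weights remove the square root. If the sample $k$ steps before the test point has weight proportional to $k^{-a}$, the worst-case risk for long trajectories is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
exponent & $0\le a\le 1/2$ & $1/2<a<1$ & $a=1$ & $a>1$\\ \hline
worst-case risk & $\eps^{1/(2-2a)+o(1)}$ & $\Theta(\eps)$ & $\min(2\eps,1)$ & $\Omega(\eps^{1/a})$
\end{tabular}
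\end{center}
The paper makes three contributions.
\begin{itemize}
\item In Section~\ref{sec:blocked}, we prove that for $1/2<a<1$ the weighted rank of a state along a one-sided trajectory of a reversible chain is a $p$-value, up to a constant factor and a vanishing remainder. See Theorem~\ref{thm:blocked} and Corollary~\ref{cor:rank}.
\item In Section~\ref{sec:decoupled}, we reduce RCPS with general losses on transitions to weighted ranks, and obtain the constant $2$ for harmonic weights. See Theorems~\ref{thm:decoupled} and~\ref{thm:two}.
\item In Section~\ref{sec:worst}, we prove the lower bounds, including one for exponential smoothing, and treat marginally stable systems. See Theorem~\ref{thm:main} and Corollary~\ref{cor:lti}.
\end{itemize}

\subsection{Related Work}

\paragraph{Conformal prediction on a trajectory.}
The coverage loss of unweighted split conformal prediction has been bounded in terms of mixing coefficients \cite{oliveira}, mixing times \cite{zheng}, switch coefficients \cite{barberpananjady}, and functional dependence measures \cite{zhai}. No such analysis can give $O(\eps)$ uniformly over reversible chains, since the unweighted method does not achieve it. Fixed weights are studied in \cite{beyond,farinhas}, with error terms given by total variation distances that can be large under temporal dependence. Online methods such as \cite{gibbs} take a different route. They use feedback to control the long-run error frequency on arbitrary sequences, and may return the whole label space. We keep the weighted rule of \cite{leematni} unchanged and bound its risk at a fixed time.

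\paragraph{Significance tests without mixing.}
The closest result is that of Chikina, Frieze, and Pegden \cite{cfp}. They show that the first state of a stationary reversible trajectory is among its most extreme $\eps$-fraction with probability at most $\sqrt{2\eps}$, and that this order is attained. Bounds linear in $\eps$ are known when one can simulate two or more runs of the chain from a common state \cite{besag,cfmp,howes}. A forecaster has only one run, namely the past. To our knowledge, Corollary~\ref{cor:rank} is the first linear bound for a weighted rank along a single one-sided run.

\paragraph{Tools.}
Our record inequality builds on reversing time at a maximum, as in the duality lemma for random walks \cite{feller} and the proof in \cite{cfp}. Tangent sequences are classical \cite{delapena}. They were brought to RCPS in \cite{leematni} and are studied for Markov chains in \cite{bourabee}. We also use an identity of Lehmann \cite{lehmann}, the midpoint symmetry behind the parallel test of \cite{besag}, and the fact that twice an average of $p$-values is a $p$-value \cite{ruschendorf,meng}.

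\section{Problem Formulation}

We observe $Z_t=(x_t,y_t)$ for $t=1,\dots,T$ and predict $y_{T+1}$ from $x_{T+1}$. A fixed blackbox model determines nested sets $C_\lambda(x)$ for $\lambda\in[0,\infty]$. We assume that the loss
\[
\ell_t(\lambda):=\ell\big(y_t,C_\lambda(x_t)\big)\in[0,1]
\]
is nonincreasing and right-continuous in $\lambda$, with $\ell_t(\infty)=0$. The basic case is miscoverage, $\one\{y_t\notin C_\lambda(x_t)\}$. We index weights by lag, and always take $w_1\ge\dots\ge w_T\ge0$ with $\sum_k w_k=1$. For $\eps\in(0,1)$, weighted RCPS \cite{leematni} selects
\begin{equation}\label{eq:rcps}
\hat\lambda:=\inf\Big\{\lambda:\ \sum_{k=1}^T w_k\,\ell_{T+1-k}(\lambda)\le\eps\Big\}.
\end{equation}
The infimum is attained, by right-continuity.

\begin{definition}[Reversibly driven process]
A \emph{reversible chain} is a stationary Markov chain $\{\xi_t\}_{t\in\mathbb{Z}}$ on a standard Borel space for which $(\xi_0,\xi_1)$ and $(\xi_1,\xi_0)$ have the same law. The data is \emph{reversibly driven} if $Z_t=\Phi(\xi_t,\xi_{t+1},U_t)$ for a reversible chain, a measurable map $\Phi$, and iid variables $U_t$ independent of the chain.
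\end{definition}

The chain need not be observed or ergodic. The definition covers the model $y_t=f_\star(x_t)+e_t$ with reversible covariates and independent iid noise. It also covers the choice $y_t=x_{t+1}$ for any reversible system, such as a sampled gradient diffusion in a potential with many wells.

\begin{example}[Symmetric LTI]\label{ex:lti}
Let $x_{t+1}=Ax_t+e_t$ and $y_t=x_{t+1}$, with $A\in\mathbb{R}^{d\times d}$ symmetric and $e_t\sim N(0,I)$ iid. If the spectral radius $\rho(A)$ is less than one and the system is stationary, its coordinates in an eigenbasis are independent Gaussian AR(1) processes. The data is therefore reversibly driven, however close $\rho(A)$ is to one.
\end{example}

We study the worst-case risk
\[
\Risk(w,\eps):=\sup\ \E\big[\ell_{T+1}(\hat\lambda)\big],
\]
where the supremum is over all reversibly driven processes, nested sets, and losses. By Markov's inequality, the training-conditional risk $\E[\ell_{T+1}(\hat\lambda)\mid Z_{1:T}]$ is at most $\Risk(w,\eps)/\delta$ with probability at least $1-\delta$. For $a\ge0$, define
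\[
w^{(a)}_k:=\frac{k^{-a}}{H},\qquad H:=\sum_{j=1}^T j^{-a},\qquad \Risk_a(\eps):=\limsup_{T\to\infty}\Risk(w^{(a)},\eps).
\]
The supremum is taken before the limit, so the system and the model may depend on $T$.

We bound $\Risk$ through a simpler quantity. Given a reversible chain and a measurable score $s$ with values in $[-\infty,\infty]$, write $S_k=s(\xi_k)$. Define the \emph{weighted rank} $p$ and its worst-case distribution function by
\[
p:=\sum_{k=1}^T w_k\one\{S_k\ge S_0\},\qquad \Psi(w,u):=\sup\ \Pb(p\le u),
\]
where the supremum is over all reversible chains and scores.

\subsection{Notation}
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and the Euclidean norm of a vector, and set $w_k=0$ for $k>T$. The Kolmogorov distance $d_K(\mu,\nu)$ is the supremum of $|\mu(I)-\nu(I)|$ over half-lines $I$. We use two elementary facts throughout. A reversible chain run backward has the same law. Also, if marks $M_t$ are drawn conditionally independently from a fixed kernel at $\xi_t$, then the \emph{marked chain} $\{(\xi_t,M_t)\}$ is again a reversible chain.

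\section{Blocked Weighted Ranks}\label{sec:blocked}

In this section, we bound $\Psi$ for power-law weights. A small weighted rank makes $S_0$ an outlier at many time scales at once, and we count such outliers by cutting the trajectory into blocks. Without mixing, the blocks are far from independent. We use instead that only about $\sqrt n$ of $n$ blocks can be records.

\subsection{Preliminaries}

We first bound the total mass carried by the records of a reversible chain.

\begin{proposition}[Weighted records]\label{prop:records}
Let $\{\xi_i\}$ be a reversible chain with scores $S_i=s(\xi_i)$, and let $I_i:=\one\{S_i>S_j\text{ for all }1\le j<i\}$. For any bounded measurable $r\ge0$ and any $n\ge2$,
\[
\Big\|\sum_{i=1}^n r(\xi_i)I_i\Big\|_2\le 7\sqrt n\,\|r(\xi_1)\|_2 .
\]
\end{proposition}

\begin{proof}
Let $\tau$ be independent of the chain, with $\Pb(\tau\ge i)=(1-1/n)^{i-1}$ for $i\ge1$. Let $W:=\sum_{i\le\tau}r(\xi_i)I_i$, which is square integrable, and define
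\[
h(x):=\Pb(S_j<S_1\text{ for all }2\le j\le\tau\mid\xi_1=x),\qquad V(x):=\E[W\mid\xi_1=x].
\]
Reversibility gives $\Pb(I_i=1\mid\xi_i=x)=\Pb(S_j<S_1\text{ for all }2\le j\le i\mid\xi_1=x)$. Since $\Pb(\tau\ge i)=n\Pb(\tau=i)$, every measurable $\phi\ge0$ satisfies
\begin{equation}\label{eq:dual}
\E\sum_{i\le\tau}I_i\,\phi(\xi_i)=n\,\E\big[h(\xi_1)\phi(\xi_1)\big].
\end{equation}

Let $\mathcal{F}_i$ be generated by $\xi_{1:i}$ and $\min(\tau,i)$. After a record at time $i$, the later records are exactly those of the sequence started at $i$. Since $\tau$ is memoryless, the following hold on the event $\{i\le\tau,\ I_i=1\}$:
\begin{enumerate}
\item[(a)] $\E\big[\sum_{i\le j\le\tau}r(\xi_j)I_j\mid\mathcal{F}_i\big]=V(\xi_i)$, and hence $V(\xi_i)\le\E[W\mid\mathcal{F}_i]$;
\item[(b)] given $\mathcal{F}_i$, the index $i$ is the unique maximizer of $S_1,\dots,S_\tau$ with probability $h(\xi_i)$.
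\end{enumerate}
Apply \eqref{eq:dual} with $\phi=hV^2$, followed by (b), (a), and Doob's inequality:
\[
n\,\E\big[h(\xi_1)^2V(\xi_1)^2\big]
=\E\sum_{i\le\tau}\one\{i\text{ is the unique maximizer}\}V(\xi_i)^2
\le\E\sup_i\E[W\mid\mathcal{F}_i]^2\le4\,\E W^2 .
\]
Next, expand the square and use (a), \eqref{eq:dual}, and Cauchy--Schwarz:
\[
\E W^2\le2\,\E\sum_{i\le\tau}I_i\,r(\xi_i)V(\xi_i)=2n\,\E\big[r(\xi_1)h(\xi_1)V(\xi_1)\big]\le4\sqrt n\,\|r(\xi_1)\|_2\|W\|_2 .
\]
Thus $\|W\|_2\le4\sqrt n\,\|r(\xi_1)\|_2$. On the independent event $\{\tau\ge n\}$, which has probability at least $1/e$, $W$ dominates the sum in the statement. Finally, $4\sqrt e\le7$.
\end{proof}

We need the same bound for blocks. Consecutive blocks do not form a reversible chain, since reversing time also reverses each block. Their tangent sequence does, and passing to it costs only a logarithm.

\begin{proposition}[Block records]\label{prop:blocks}
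Fix $m\ge1$ and $n\ge2$, and let $B_i:=(\xi_{(i-1)m},\dots,\xi_{im})$, $1\le i\le n$, be blocks of a reversible chain. Let $r\ge0$ be a bounded measurable function of a block, and let $q$ be a measurable function of a block that is unchanged when the block is reversed. Then
\[
\Big\|\sum_{i=1}^n r(B_i)\one\{q(B_i)>q(B_j)\text{ for all }j<i\}\Big\|_2\le21\sqrt{n\log_2(4n)}\,\|r(B_1)\|_2 .
\]
The same holds with $j>i$ in place of $j<i$.
\end{proposition}

\begin{proof}
The second claim follows from the first by reversing time. For the first, only the order of the values of $q$ matters, so assume they are finite. Call the sum $W$, and let $\sigma:=\|r(B_1)\|_2$.

\emph{Step 1: pass to tangent blocks.} Given the chain, draw $B_1',\dots,B_n'$ independently, with $B_i'$ a fresh $m$-step path started at $\xi_{(i-1)m}$. Write $q_i=q(B_i)$ and $q_i'=q(B_i')$, and set
\[
J_i:=\one\{q_i'>q_j\text{ for all }j<i\},\qquad W':=\sum_{i=1}^n r(B_i')J_i .
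\]
The conditional mean of the $i$th term of $W'$ given the whole chain equals that of the $i$th term of $W$ given $\xi_{0:(i-1)m}$. So $W-\E[W'\mid\xi]$ is a sum of $n$ martingale differences, each with second moment at most $\sigma^2$. Hence
\begin{equation}\label{eq:step1}
\|W\|_2\le\sqrt n\,\sigma+\|W'\|_2 .
\end{equation}

\emph{Step 2: compare tangent blocks with each other.} Let $N_i:=\#\{j<i:q_j'\ge q_i'\}$. Then
\[
J_i\,2^{N_i}\le2\prod_{j=1}^{i-2}\Big(\one\{q_j<q_i'\}\cdot2^{\one\{q_{j+1}'\ge q_i'\}}\Big),
\]
where the leading factor accounts for $B_1'$. For $j\le i-2$, condition on $\{\xi_t\}_{t\ge jm}$ and $\{B_l'\}_{l\ge j+2}$. This fixes $B_i'$ and all factors with index above $j$. The reversal of $B_j$ and the path $B_{j+1}'$ are then independent $m$-step paths started at $\xi_{jm}$. Since $q$ ignores reversal, $q_j$ and $q_{j+1}'$ are conditionally iid. The $j$th factor therefore has conditional mean $(1-\pi_j)(1+\pi_j)\le1$, where $\pi_j$ is the conditional probability that $q_j\ge q_i'$.

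Removing the factors in the order $j=1,2,\dots$ gives $\E[J_i2^{N_i}\mid B_i']\le2$. With $L:=1+\lceil\log_2n\rceil$, it follows that $\Pb(J_i=1,\ N_i\ge L\mid B_i')\le1/n$. By the triangle inequality,
\begin{equation}\label{eq:step2}
\|W'\|_2\le\sqrt n\,\sigma+\|W''\|_2,\qquad W'':=\sum_{i=1}^n r(B_i')\one\{N_i<L\}.
\end{equation}

\emph{Step 3: thin.} Let $\chi_i$ be iid Bernoulli$(1/L)$ variables, independent of everything else. The process $\{(B_i',\chi_i)\}$ is a marked version of $\{\xi_{(i-1)m}\}$, so it is a reversible chain. Give its $i$th state mass $\chi_ir(B_i')$, and score $q_i'$ if $\chi_i=1$ and $-\infty$ otherwise. Let $\tilde W$ be the total mass of its records up to time $n$.

If $N_i<L$, then $\chi_i=1$ and $i$ is a record with conditional probability at least $L^{-1}(1-1/L)^{L-1}\ge1/(eL)$. Thus $W''\le eL\,\E[\tilde W\mid B_{1:n}']$, and Proposition~\ref{prop:records} gives
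\[
\|W''\|_2\le eL\cdot7\sqrt n\cdot\sigma/\sqrt L=7e\sqrt{nL}\,\sigma .
\]
Combine this with \eqref{eq:step1} and \eqref{eq:step2}. Since $2\le L\le\log_2(4n)$, we have $2+7e\sqrt L\le21\sqrt{\log_2(4n)}$.
\end{proof}

\subsection{Results}

\begin{theorem}[Persistent outliers]\label{thm:blocked}
For every $b\in(1/2,1)$ there is a constant $c_b$ such that, for every reversible chain, every score, and all $\Delta\ge1$ and $T\ge1$,
\[
\Pb\Big(\#\{1\le j\le k:S_j\ge S_0\}\le\Delta k^b\ \text{ for all }k\le T\Big)\le c_b\,\Delta T^{b-1}.
\]
\end{theorem}

The condition at $k=T$ says that $S_0$ is in the top $\Delta T^{b-1}$-fraction of the trajectory. On its own, this condition can have probability of order $\sqrt{\Delta T^{b-1}}$ \cite{cfp}. The conditions at shorter lags restore the iid order. The exponent $1/2$ arises from a competition: lengthening the trajectory by a factor $n$ multiplies the allowance by $n^b$, while records multiply the number of outliers by about $n^{1/2}$.

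\begin{proof}[Proof of Theorem~\ref{thm:blocked}]
In a path $(\xi_0,\dots,\xi_m)$, call $t\in\{0,\dots,m-1\}$ an \emph{outlier} if, for every $1\le k\le m-t$, at most $\Delta k^b$ of $S_{t+1},\dots,S_{t+k}$ are at least $S_t$. Let $R_m$ be the number of outliers. By stationarity, the probability in the theorem is at most $\E R_m/m$ for every $m\le T$.

Since $b>1/2$, we can fix $n\ge2$, depending only on $b$, such that $21\sqrt{n\log_2(4n)}\le n^b/2$. We claim that for every $m\ge1$,
\begin{equation}\label{eq:recursion}
\|R_{mn}\|_2\le n\Delta(mn)^b+\tfrac12n^b\|R_m\|_2 .
\end{equation}
Let $D:=\lfloor\Delta(mn)^b\rfloor$. If $m\le D$, then $R_{mn}\le nD$ and the claim holds. Otherwise, cut $(\xi_0,\dots,\xi_{mn})$ into the blocks of Proposition~\ref{prop:blocks}. Let $r(B_i)$ be the number of outliers of the path $B_i$. Let $q(B_i)$ be its $(D+1)$th largest score, counted with multiplicity, which is unchanged by reversal.

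Consider an outlier $t$ of the long path with $(i-1)m\le t<im$. It is also an outlier of $B_i$. Every later block contains at most $D$ scores that are at least $S_t$, so $q(B_j)<S_t$ for all $j>i$. Hence either $S_t>q(B_i)$, which holds for at most $D$ times in each block, or $q(B_i)>q(B_j)$ for all $j>i$. Therefore
\[
R_{mn}\le nD+\sum_{i=1}^n r(B_i)\one\{q(B_i)>q(B_j)\text{ for all }j>i\},
\]
and Proposition~\ref{prop:blocks} yields \eqref{eq:recursion}.

Since $R_1\le1\le\Delta$, induction with \eqref{eq:recursion} gives $\|R_m\|_2\le2n\Delta m^b$ whenever $m$ is a power of $n$. Take the largest such $m\le T$. Then $m>T/n$, so $\E R_m/m\le2n^{3/2}\Delta T^{b-1}$.
\end{proof}

\begin{corollary}[Power-law ranks]\label{cor:rank}
If $0\le a\le b$ and $b\in(1/2,1)$, then for all $u>0$,
\[
\Psi(w^{(a)},u)\le c_b\bigg[\Big(\frac{u}{1-a}\Big)^{\frac{1-b}{1-a}}+T^{b-1}\bigg].
\]
In particular, $\Psi(w^{(a)},u)\le c_a\big(u/(1-a)+T^{a-1}\big)$ for $1/2<a<1$.
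\end{corollary}

\begin{proof}
Define $K$ by $K^{1-a}=uT^{1-a}/(1-a)$, and note that $H\le T^{1-a}/(1-a)$. If $p\le u$, then at most $u/w^{(a)}_k\le K(k/K)^a$ of $S_1,\dots,S_k$ are at least $S_0$. This count is also at most $k$. Since $\min(z,z^a)\le z^b$ for all $z>0$, it is at most $K^{1-b}k^b$. Apply Theorem~\ref{thm:blocked} with $\Delta=\max(1,K^{1-b})$.
\end{proof}

\section{Decoupled Risk Control}\label{sec:decoupled}

Section~\ref{sec:blocked} concerns scores of a single state. The error of a dynamics model, such as $|x_{t+1}-\hat f(x_t)|$, is a function of a transition and changes when the transition is reversed. In this section, we remove this asymmetry by replacing the errors with a tangent sequence. Martingale concentration, as used in \cite{leematni}, justifies such a replacement at a threshold fixed in advance. We need it at the test score, which is revealed only at the end of the trajectory.

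\subsection{Preliminaries}

The following result says that one step of a reversible chain barely changes the predicted distribution of a score at a random future time.

\begin{proposition}[Forgetting without mixing]\label{prop:forget}
Let $S_t=s(\xi_t,\xi_{t+1},U_t)$, where $\{\xi_t\}$ is a reversible chain and the $U_t$ are iid and independent of it. Fix $m\ge1$. For $k\ge0$, let $\nu_x^k$ be the average over $j=0,\dots,m-1$ of the law of $S_{k+j}$ given $\xi_0=x$. Then
\[
\E\,d_K\big(\nu_{\xi_0}^{k+1},\nu_{\xi_1}^k\big)\le(6/m)^{1/3}.
\]
\end{proposition}

\begin{proof}
Take one draw from $\nu$ and two from $\mu$, all independent. Let $c(\mu,\nu)$ be the probability that the draw from $\nu$ is the largest, with ties broken uniformly. Then $c(\mu,\mu)=1/3$, and $c(\mu,\nu)$ is the integral against $\nu$ of a $[0,1]$-valued function that depends only on $\mu$. We claim that
\begin{equation}\label{eq:lehmann}
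c(\mu,\nu)+c(\nu,\mu)-\tfrac23\ge\tfrac13d_K(\mu,\nu)^3 .
\end{equation}
Replace each atom of $\mu+\nu$ by an interval over which both laws spread their mass uniformly. This preserves $c$ and does not decrease $d_K$, so we may assume that $\mu,\nu$ have continuous distribution functions $F,G$. Integration by parts gives $2\int FG\,dG=1-\int G^2\,dF$, and hence the identity (cf.\ \cite{lehmann})
\[
\int(F-G)^2\,dG=\int F^2\,dG+\int G^2\,dF-\tfrac23=c(\mu,\nu)+c(\nu,\mu)-\tfrac23 .
\]
If $F(z_0)-G(z_0)=\delta>0$, then $F(z)-G(z)\ge\delta-(G(z)-G(z_0))$ for $z\ge z_0$. The left side is then at least $\int_0^\delta(\delta-v)^2\,dv=\delta^3/3$. A negative gap is handled symmetrically, which proves \eqref{eq:lehmann}.

Now let $\mu=\nu_{\xi_0}^{k+1}$ and $\nu=\nu_{\xi_1}^k$. The Markov property gives $\E[\nu\mid\xi_0]=\mu$, so $\E\,c(\mu,\nu)=1/3$. Reversibility gives $\E[\mu\mid\xi_1]=\nu_{\xi_1}^{k+2}$, which is within $2/m$ of $\nu$ in total variation. So $\E\,c(\nu,\mu)\le1/3+2/m$. By \eqref{eq:lehmann}, $\E\,d_K(\mu,\nu)^3\le6/m$, and Jensen's inequality finishes the proof.
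\end{proof}

\subsection{Results}

\begin{theorem}[From ranks to risk]\label{thm:decoupled}
For any weights $w$ and any integer $m\ge1$,
\[
\Risk(w,\eps)\le\Psi(w,\eps+\eta)+\eta,\qquad\text{where}\qquad\eta:=\Big(\|w\|_2+2\sum_{k\le m}w_k+3m^{-1/6}\Big)^{2/3}.
\]
\end{theorem}

The error $\eta$ does not depend on the system, and $m$ enters only the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:decoupled}]
Shift time so that the test point is $Z_0$. Let $V_t$ be fresh iid uniform variables on $(0,1)$, and define
\[
S_t:=\inf\{\lambda:\ell_t(\lambda)\le V_t\},\qquad g_t(z):=\Pb(S_t\ge z\mid Z_t).
\]
These scores have the form required by Proposition~\ref{prop:forget}. We have $S_t>\lambda$ if and only if $\ell_t(\lambda)>V_t$. So the risk equals $\Pb(S_0>\hat\lambda)$, and $g_t(z)\le\ell_t(\lambda)$ whenever $z>\lambda$. By \eqref{eq:rcps},
\begin{equation}\label{eq:riskrank}
\E[\ell_0(\hat\lambda)]\le\Pb\Big(\sum_kw_k\,g_{-k}(S_0)\le\eps\Big).
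\end{equation}
Using fresh randomness for each $t$, draw $S_t'$ from the law of $S_t$ given $\xi_t$. Set
\[
D_t(z):=\one\{S_t'\ge z\}-g_t(z),\qquad\Gamma_j:=\sum_kw_kD_{-k}(S_j).
\]
Let $\mathcal{F}_t$ be generated by the states up to time $t$ and all auxiliary variables with index below $t$. Then $D_t$ is $\mathcal{F}_{t+1}$-measurable, $|D_t|\le1$, and $\E[D_t(z)\mid\mathcal{F}_t]=0$ for each fixed $z$.

We first bound $\E\Gamma_j^2$ on average over $j<m$. For $t'<t<0$, put $\phi:=D_{t'}D_t$ and $k:=-t-1\ge0$. Conditioning on $\mathcal{F}_{t+1}$ and on $\mathcal{F}_t$, respectively, gives
\[
\frac1m\sum_{j=0}^{m-1}\E\,\phi(S_j)=\E\int\phi\,d\nu_{\xi_{t+1}}^k
\qquad\text{and}\qquad
\E\int\phi\,d\nu_{\xi_t}^{k+1}=0 .
\]
The function $\phi$ is a signed sum of four nonincreasing $[0,1]$-valued functions, each of which is a mixture of indicators of half-lines. Its integrals against two laws therefore differ by at most four times their Kolmogorov distance. By Proposition~\ref{prop:forget}, each averaged cross term is at most $4(6/m)^{1/3}\le9m^{-1/3}$. Hence some $j<m$ satisfies $\E\Gamma_j^2\le\|w\|_2^2+9m^{-1/3}$.

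By stationarity, $\Gamma_j$ has the law of $\sum_kw_kD_{-k-j}(S_0)$. Since the weights are nonincreasing, this variable differs from $\Gamma_0$ by at most
\[
\sum_{k\le j}w_k+\sum_{k>j}(w_{k-j}-w_k)=2\sum_{k\le j}w_k .
\]
Thus $\|\Gamma_0\|_2\le\eta^{3/2}$, and $\Pb(\Gamma_0>\eta)\le\eta$. With \eqref{eq:riskrank}, this gives
\[
\E[\ell_0(\hat\lambda)]\le\Pb\Big(\sum_kw_k\one\{S_{-k}'\ge S_0\}\le\eps+\eta\Big)+\eta .
\]
We may replace $S_0$ by $S_0'$ here, because they have the same law given $\mathcal{F}_0$. The marked chain $\{(\xi_t,S_t')\}$ is reversible, so the probability is at most $\Psi(w,\eps+\eta)$.
\end{proof}

Replacing observations by conditional means also gives an explicit constant when the weight is spread over many time scales.

\begin{theorem}[Factor two]\label{thm:two}
Let $\omega:=\max_kkw_k$. Then $\Psi(w,u)\le2u+6\omega^{1/3}$ for all $u>0$.
\end{theorem}

The idea is that $S_0$ and $S_{2j}$ are iid given the midpoint $\xi_j$. So the probability that $S_{2j}\ge S_0$, assessed at time $j$, is a $p$-value. We pair even and odd lags to allow for periodic chains.

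\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $j\ge1$, let
\[
E_j:=\tfrac12\one\{S_{2j}\ge S_0\}+\tfrac12\one\{S_{2j+1}\ge S_0\},\qquad\bar E_j:=\E[E_j\mid\xi_{0:j}],\qquad v_j:=2w_{2j+1}.
\]
Monotonicity of the weights gives $p\ge\sum_{j\ge1}v_jE_j$. It also gives $\omega\le1$ and $0\le v_0\le w_1+w_2\le3\omega/2$, where $v_0:=1-\sum_{j\ge1}v_j$.

Fix $j$, and let $\mu_x$ be the law of $S_j$ given $\xi_0=x$. Set $\nu:=(\mu_{\xi_j}+\mu_{\xi_{j+1}})/2$ and $P_j:=\nu([S_0,\infty])$. The Markov property gives $\bar E_j=\E[P_j\mid\xi_{0:j}]$. By reversibility, $S_0$ has law $\mu_{\xi_j}$ given $(\xi_j,\xi_{j+1})$. This pair is exchangeable and $\nu$ is symmetric in it, so for $z\ge0$,
\[
\Pb(P_j\le z)=\E\,\mu_{\xi_j}\{y:\nu([y,\infty])\le z\}=\E\,\nu\{y:\nu([y,\infty])\le z\}\le z .
\]
Integrating gives $\E(z-P_j)_+\le z^2/2$. By Jensen's inequality, the same bound holds for $\bar E_j$, and then for the convex combination $\bar p:=v_0\cdot1+\sum_{j\ge1}v_j\bar E_j$. Consequently, as in \cite{meng},
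\[
\Pb(\bar p\le z)\le\E(2z-\bar p)_+/z\le2z\qquad\text{for }z>0.
\]

It remains to compare $p$ with $\bar p$. The differences $d_j:=E_j-\bar E_j$ satisfy $\E d_j^2\le1/4$, and $\E d_jd_l=0$ for $l>2j$. Therefore
\[
\E\Big(\sum_{j\ge1}v_jd_j\Big)^2\le\frac12\sum_{j\ge1}v_j\sum_{l=j}^{2j}v_l\le\frac12\sum_{j\ge1}v_j\,\frac{2\omega(j+1)}{2j+1}\le\omega .
\]
Since $p\ge\bar p-v_0+\sum_{j\ge1}v_jd_j$, Chebyshev's inequality gives
\[
\Pb(p\le u)\le2\big(u+\tfrac32\omega+\omega^{1/3}\big)+\omega^{1/3}\le2u+6\omega^{1/3}.\qedhere
\]
\end{proof}

\section{Worst-Case Risk}\label{sec:worst}

In this section, we complement the upper bounds with lower bounds. All of them come from a scalar linear system near marginal stability, paired with a model that errs intermittently.

\subsection{Preliminaries}

\begin{proposition}[Thinned random walk]\label{prop:lower}
Let $X$ be a standard Brownian motion, and let $\chi_k$ be iid Bernoulli$(\theta)$ variables independent of it, with $\theta\in(0,1]$. For any weights $w$,
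\begin{equation}\label{eq:thinned}
\Risk(w,\eps)\ge\theta\,\Pb\Big(\sum_kw_k\chi_k\one\{X_k\ge0\}\le\eps\Big).
\end{equation}
In particular, if $1\le k_1\le k_2$ and the lags outside $[k_1,k_2]$ have total weight at most $\eps$, then
\begin{equation}\label{eq:arcsine}
\Risk(w,\eps)\ge\tfrac1\pi\sqrt{k_1/k_2}.
\end{equation}
\end{proposition}

\begin{proof}
Take the stationary scalar system $x_{t+1}=\rho x_t+e_t$ with $e_t\sim N(0,1)$. Let $y_t=\chi_t\exp(x_t)$ and $C_\lambda(x)=[-\lambda,\lambda]$, with the miscoverage loss. The test point is missed whenever $\chi_{T+1}=1$ and
\[
\sum_kw_k\,\chi_{T+1-k}\one\{x_{T+1-k}\ge x_{T+1}\}\le\eps .
\]
Let $\rho\uparrow1$ with $T$ fixed. The drift $(1-\rho)x_t$ has variance $(1-\rho)/(1+\rho)\to0$, so $(x_{T+1-k}-x_{T+1})_{k\le T}$ converges in law to $(X_k)_{k\le T}$. The signs converge in law too, which gives \eqref{eq:thinned}. For \eqref{eq:arcsine}, take $\theta=1$. By the arcsine law, $X$ is negative throughout $[k_1,k_2]$ with probability $\pi^{-1}\arcsin\sqrt{k_1/k_2}$.
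\end{proof}

\subsection{Results}

\begin{theorem}[Worst-case risk of weighted RCPS]\label{thm:main}
Let $\eps\in(0,1)$ and $T\ge2$.
\begin{enumerate}
\item[(i)] If $0\le a\le1/2$, then $\Risk_a(\eps)=\eps^{1/(2-2a)+o(1)}$ as $\eps\to0$.
\item[(ii)] If $1/2<a<1$, there is a constant $C_a$ such that
\[
\Risk(w^{(a)},\eps)\le C_a\big(\eps+T^{-(1-a)/11}\big)\qquad\text{and}\qquad\eps\le\Risk_a(\eps)\le C_a\eps .
\]
\item[(iii)] If $a=1$, then $\Risk(w^{(1)},\eps)\le2\eps+C(\log T)^{-1/3}$ for a universal constant $C$, and $\Risk_1(\eps)=\min(2\eps,1)$.
\item[(iv)] If $a>1$, then $\Risk(w^{(a)},\eps)\ge\frac18\big\lceil((a-1)\eps)^{-1/a}\big\rceil^{-1}$.
\item[(v)] If $w_k\propto\beta^k$ for any $\beta\in(0,1]$, then $\Risk(w,\eps)\ge\frac1\pi\sqrt{\eps/(2\log(2e/\eps))}$.
\end{enumerate}
\end{theorem}

To guarantee a risk of $\alpha$, a user of uniform weights must therefore set a tolerance of order at most $\alpha^2$. For $1/2<a\le1$, a tolerance of order $\alpha$ suffices on long trajectories. These weights do not make the rule conservative on well-behaved data. By summation by parts, the weighted loss is a convex combination of averages over the last $k$ samples, and the mass on any bounded range of $k$ vanishes as $T\to\infty$. On any fixed ergodic process, it thus converges in probability to the true risk at every $\lambda$.

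\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} For $a<1$ we have $H\ge T^{1-a}$. Hence $\|w^{(a)}\|_2^2\le w_1^{(a)}\le T^{a-1}$ and $\sum_{k\le m}w_k^{(a)}\le(m/T)^{1-a}/(1-a)$. Taking $m=\lceil T^{6/7}\rceil$ in Theorem~\ref{thm:decoupled} gives $\eta=O(T^{-(1-a)/11})$, with a constant depending on $a$. Corollary~\ref{cor:rank} with $b=a$ now proves the upper bounds in (ii). For $a\le1/2$, it gives $\Risk_a(\eps)\le c_b(2\eps)^{(1-b)/(1-a)}$ for every $b\in(1/2,1)$, which is the upper bound in (i).

For $a=1$, taking $m=\lceil\log^3T\rceil$ gives $\eta=O((\log T)^{-1/3})$. Also $\omega=1/H\le1/\log T$. Theorems~\ref{thm:decoupled} and~\ref{thm:two} prove the upper bounds in (iii).

\emph{Lower bound in (i).} Take $k_1=\lceil T(\eps/2)^{1/(1-a)}\rceil$ and $k_2=T$. The weight of the lags below $k_1$ tends to $\eps/2$, so \eqref{eq:arcsine} gives $\Risk_a(\eps)\ge\pi^{-1}(\eps/2)^{1/(2-2a)}$.

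\emph{Lower bound in (ii).} Since $\|w^{(a)}\|_2\to0$, the sum $\sum_kw_k^{(a)}\chi_k$ tends to $\theta$ in probability. So \eqref{eq:thinned} gives $\Risk_a(\eps)\ge\theta$ for every $\theta<\eps$.

\emph{Lower bound in (iii).} We use the classical fact that a random walk is positive half the time on a logarithmic clock \cite{erdoshunt}, and verify the version we need. The sum in \eqref{eq:thinned} has mean $\theta/2$. The variables $\chi_k\one\{X_k\ge0\}$ have variance at most $1/4$. For $j<k$, their covariance is $\frac{\theta^2}{2\pi}\arcsin\sqrt{j/k}\le\frac14\sqrt{j/k}$. The variance of the sum is therefore at most
\[
\frac12\sum_{k\le T}\frac1{kH}\sum_{j\le k}\frac1{jH}\sqrt{\frac jk}\le\frac1H\to0 .
\]
So $\Risk_1(\eps)\ge\theta$ for every $\theta<\min(2\eps,1)$.

\emph{Part (iv).} Let $K:=\lceil((a-1)\eps)^{-1/a}\rceil$ and $\theta:=1/(4K)$. With probability at least $3/4$, all of $\chi_1,\dots,\chi_K$ vanish. The sum $\sum_{k>K}w_k^{(a)}\chi_k$ has mean at most $\theta K^{1-a}/(a-1)\le\eps/4$, so it is at most $\eps$ with probability at least $3/4$. Hence \eqref{eq:thinned} gives a risk of at least $\theta/2$.

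\emph{Part (v).} Geometric weights satisfy $w_k\ge w_1\sum_{j\ge k}w_j$, so $\sum_{j>k}w_j\le(1-w_1)^k$. Take $k_1=\lceil\eps/(2w_1)\rceil$ and $k_2=\lceil\log(2/\eps)/w_1\rceil$. The lags below $k_1$ and the lags above $k_2$ each have weight at most $\eps/2$. Since $k_2\le\log(2e/\eps)/w_1$, the claim follows from \eqref{eq:arcsine}.
\end{proof}

We now return to Example~\ref{ex:lti}. Because our bounds are uniform over reversible chains, they extend to systems with eigenvalues $\pm1$, which have no stationary distribution.

\begin{corollary}[Marginally stable symmetric LTI]\label{cor:lti}
Consider the system of Example~\ref{ex:lti} with $\rho(A)\le1$ and $x_0=0$. Apply \eqref{eq:rcps} to the last $K\le T$ samples, with weights $w=(w_1,\dots,w_K)$. Then
\[
\E\big[\ell_{T+1}(\hat\lambda)\big]\le\Risk(w,\eps)+\frac12\sqrt{\frac{d(K+1)}{T+1-K}} .
\]
For fixed $d$ and $K=\lfloor\sqrt T\rfloor$, the risk is thus at most $C_a\eps+o(1)$ for power-law weights with $1/2<a<1$, and at most $2\eps+o(1)$ for harmonic weights, uniformly over $A$ and the blackbox model.
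\end{corollary}

\begin{proof}
Let $t:=T+1-K$. The loss depends only on $x_t,\dots,x_{T+2}$, which involves $K+1$ transitions. In an eigenbasis the coordinates are independent, and one with eigenvalue $\rho$ has variance $v:=\sum_{j=0}^{t-1}\rho^{2j}$ at time $t$. Compare it with the stationary AR(1) process with coefficient $\tilde\rho:=\operatorname{sign}(\rho)\sqrt{1-1/v}$, which has the same law at time $t$.

If $\rho=0$, the two processes agree. Otherwise $\rho^2-\tilde\rho^2=\rho^{2t}/v$ and $v\ge t\rho^{2t-2}$, so
\[
(\rho-\tilde\rho)^2v\le\rho^{4t-2}/v\le1/t .
\]
Each transition of this coordinate contributes $(\rho-\tilde\rho)^2v/2$ to the Kullback--Leibler divergence of the stationary path law from the true one. The total divergence is therefore at most $d(K+1)/(2t)$. The stationary process is reversible, so Pinsker's inequality gives the bound.
\end{proof}

\section{Discussion}

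On reversibly driven data, weights fixed in advance can replace a mixing assumption, at the cost of a constant factor in risk. The weights must span many time scales. Exponential smoothing has a single characteristic scale, and Theorem~\ref{thm:main}(v) shows that no fixed choice of that scale protects against a near-random walk. Corollary~\ref{cor:rank} also applies outside prediction: it gives a version of the outlier test of \cite{cfp} that uses one forward run and has significance linear in the weighted rank, up to a vanishing remainder.

Several limitations remain. Our constant $C_a$ is very large and diverges as $a\downarrow1/2$. The sharp constant $2$ for harmonic weights comes with a remainder that decays only logarithmically in $T$. The theorems therefore identify the right shape for the weights, but do not yet give practical numerical certificates. At $a=1/2$ we obtain $\eps^{1-o(1)}$, and we do not know whether the risk is $O(\eps)$. Finally, the cycle in the introduction shows that stationarity cannot replace reversibility. It would be useful to know how much circulation power-law weights can tolerate, for instance in lightly damped mechanical systems.

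\end{document}
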